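\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ber}{\mathrm{Ber}}

\title{A Short Proof of the Regret Bound for\\ Behavior Cloning with Action Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behavior cloning trains a policy to predict an expert's actions, and in continuous control these actions are often first rounded to a finite vocabulary. For stable dynamics and smooth policies, Cao and Xie (2026) bound the resulting regret by a statistical term plus a quantization term. Their proof carries three coupled trajectories through a step-by-step failure analysis.

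We prove their main theorem in less than a page, under the same hypotheses and with constant $2$. The idea is to cap the accumulated error at one. The theorem then follows from a deterministic comparison of two paths, a union bound, and a single change of measure at the end. An elementary likelihood-ratio estimate gives the rates for stochastic and deterministic experts. We also show that an intermediate estimate in the original proof is false as stated. Our argument does not need it.
\end{abstract}

\section{Introduction}
Behavior cloning (BC) treats the design of a controller as supervised learning on demonstrations \citep{pomerleau}. When the learner is an autoregressive model, continuous actions are commonly replaced by tokens, and the model is trained on the tokens with log-loss \citep{kim,pertsch}. This creates a gap between training and deployment. The states in the data were produced by the expert's exact actions, whereas the deployed policy reaches its states by executing rounded ones.

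The main theorem of \citet[Theorem~1]{cao} controls this gap. It involves three trajectory laws: the expert's law $P$, the law $Q$ fitted by log-loss, and the law of the deployed policy. The difficulty is that the hypotheses concern different laws. Smoothness of the learned policy compares the deployed trajectory with $Q$, but stability and quantization error are known only under $P$. Moving a sum of $H$ error terms from $Q$ to $P$ can cost $H\cdot\TV(P,Q)$, which is too large by a factor of the horizon $H$. The original proof therefore tracks, at every time step, whether a $P$-trajectory and a $Q$-trajectory still agree.

This tracking is unnecessary. Once the accumulated error along a trajectory exceeds one, the desired bound is trivial on that trajectory, so we can stop counting. The capped sum lies in $[0,1]$ and can be moved from $Q$ to $P$ all at once.

\paragraph{Contributions.}
\begin{enumerate}
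\item We give a short proof of the main theorem of \citet{cao}, including local stability, stochastic dynamics and relaxed total variation continuity. The bound has explicit constants and a capped error term. The only outside results we use are two standard measurability facts.
\item We derive their bounds for stochastic and deterministic experts from one elementary statistical lemma, which we prove.
\item We give a two-step counterexample to the mismatch estimate on which the original proof rests. Our proof shows that the theorem itself is unaffected.
\end{enumerate}

\subsection{Related Work}
\paragraph{Sample Complexity of Behavior Cloning.}
\citet{ross} and \citet{rajaraman} study how the errors of BC grow with the horizon. For log-loss over a finite realizable class $\Pi$ and $n$ demonstrations, \citet{foster} obtain regret of order $H\log|\Pi|/n$ for deterministic experts and $H\sqrt{\log|\Pi|/n}$ in general. The statistical terms below have these rates. We derive them by the classical Hellinger-affinity argument \citep{lecam,geer}.

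\paragraph{Stability and Coupling in Continuous Control.}
Incremental stability \citep{angeli} is used in imitation learning by \citet{pfrommer} and \citet{simchowitz}, among others. \citet{block} introduce total variation continuity and combine it with stability through stepwise couplings. The closest work is \citet{cao}, to whom the setting and, up to constants and the cap, Theorems~\ref{thm:main}--\ref{thm:det} are due. We know of no other proof of these results. We keep two ideas from their argument: coupling the learned policy with itself at two states, and choosing a maximal coupling that preserves the noise. Both constructions are carried out directly below. All references to their paper are to the arXiv version.

\paragraph{Probabilistic Tools.}
Stopping a sum just before its predictable bound crosses a threshold is the device behind the domination inequality of \citet{lenglart}. Our cap is an instance of it. Keeping a sample with a given probability and otherwise redrawing it is the textbook construction of a maximal coupling \citep{thorisson}.

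\section{Preliminaries}
\subsection{Background}
\paragraph{Markov Decision Process.}
States and actions lie in $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal U\subset\mathbb R^{d_u}$, each with a norm $\|\cdot\|$. The initial law is $T_0$, and the transition kernels are $T_h(\cdot\mid x,u)$ for $h\in[H]$. Rewards $r_h$ take values in $[0,1]$ and satisfy
\[
|r_h(x,u)-r_h(y,v)|\le L_r(\|x-y\|+\|u-v\|).
\]
A policy $\pi$ is a sequence of Markov kernels $\pi_h(\cdot\mid x)$. It induces a law $\mathbb P^{\pi,T}$ on trajectories $\tau=(x_{1:H+1},u_{1:H})$. The return is $R(\tau)=\sum_h r_h(x_h,u_h)\in[0,H]$, and $J(\pi)$ is its mean. All spaces are standard Borel, and all maps and kernels are Borel.

We write $P\wedge Q$ for the measure whose density is the minimum of the densities of $P$ and $Q$. Its mass is $1-\TV(P,Q)$. For a function $f$ with values in $[0,1]$, we have $|\E_Pf-\E_Qf|\le\TV(P,Q)$.

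\paragraph{Extended Trajectories.}
Let $\pi,\tilde\pi$ be policies, and let $L_h(\cdot\mid x)$ be any coupling of $\pi_h(\cdot\mid x)$ and $\tilde\pi_h(\cdot\mid x)$. Starting from $x_1\sim T_0$, draw $(u_h,\tilde u_h)\sim L_h(\cdot\mid x_h)$ and then $x_{h+1}\sim T_h(\cdot\mid x_h,u_h)$. The law of $\bar\tau=(x_{1:H+1},u_{1:H},\tilde u_{1:H})$ is denoted by $\bar{\mathbb P}^{\pi,T,\tilde\pi}$. We call $\tilde u_h$ the \emph{label}. It affects neither the dynamics nor the return.

\paragraph{Quantizer.}
A quantizer $q$ maps $\mathcal U$ to a finite set $\tilde{\mathcal U}\subset\mathcal U$. For the expert $\pi^*$ we assume
\begin{equation}\label{eq:quant}
\E_{\mathbb P^{\pi^*,T}}\sum_{h=1}^H\|u_h-q(u_h)\|\le H\varepsilon_q.
\end{equation}
A \emph{binning} quantizer satisfies $\|u-q(u)\|\le\varepsilon_q$ for every $u$. The quantized expert $q\#\pi^*$ is the pushforward of $\pi^*$ under $q$. Let $\rho_h(\cdot\mid\tilde u,x)$ be $\pi_h^*(\cdot\mid x)$ conditioned on the cell $q^{-1}(\tilde u)$, with a fixed default when the cell has probability zero.

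\subsection{Behavior Cloning}\label{sec:bc}
Let $\Pi$ be a finite class of policies supported on $\tilde{\mathcal U}$. From $n$ independent expert trajectories, log-loss BC returns
\[
\hat\pi\in\operatorname*{arg\,max}_{\pi\in\Pi}\sum_{i=1}^n\sum_{h=1}^H\log\pi_h\big(q(u_h^i)\mid x_h^i\big).
\]
For $\pi\in\Pi$, let $Q^\pi$ be the extended law in which $\tilde u_h\sim\pi_h(\cdot\mid x_h)$ and $u_h\sim\rho_h(\cdot\mid\tilde u_h,x_h)$. Then $P^*:=Q^{q\#\pi^*}$ is the law of an expert trajectory with labels $\tilde u_h=q(u_h)$. Log-loss makes $Q^{\hat\pi}$ close to $P^*$ (Appendix~\ref{app:stat}). The value $J(\hat\pi)$, however, is earned by executing the labels themselves.

\section{Regret Analysis with a Capped Error}\label{sec:regret}
\subsection{Stability and Smoothness}
We recall the hypotheses of \citet{cao}.

\begin{assumption}[Recoverable noise]\label{as:noise}
The dynamics are realized as $x_1=f_0(\omega_0)$ and $x_{h+1}=f_h(x_h,u_h,\omega_h)$, where each $\omega_h$ is drawn independently of the past from a fixed law. Almost surely, $x_1$ determines $\omega_0$, and $(x_h,u_h,x_{h+1})$ determines $\omega_h$.
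\end{assumption}

This assumption is in force throughout. It makes the noise sequence a function $\omega(\tau)$ of the trajectory, with the same distribution under every policy. A coupling of $\tau=(x,u)$ and $\tau'=(y,v)$ is a \emph{shared-noise coupling} if $\omega(\tau)=\omega(\tau')$ almost surely. In that case $x_1=y_1$.

Let $\gamma$ be a nonnegative, coordinatewise nondecreasing function of finite lists of nonnegative numbers, equal to $0$ on the empty list.

\begin{definition}[Probabilistic incremental input-to-state stability; P-IISS]
For a pair $(\tau,\tau')$, set
\begin{align*}
\Phi_h&=\big\{\|u_j-v_j\|\le d\text{ for all }j\le h\big\},\\
\Psi_h&=\big\{\|x_{j+1}-y_{j+1}\|\le\gamma(\|u_1-v_1\|,\dots,\|u_j-v_j\|)\text{ for all }j\le h\big\}.
\end{align*}
The law $\mathbb P^{\pi,T}$ is \emph{$(\gamma,\delta)$-$d$-locally P-IISS} if $\mu(\Phi_h\cap\Psi_h^c)\le\delta$ for every $h\in[H]$, every policy $\pi'$, and every shared-noise coupling $\mu$ of $\mathbb P^{\pi,T}$ and $\mathbb P^{\pi',T}$. \emph{Global} stability is the case $d=\infty$, $\delta=0$. \emph{P-EIISS} is the case $\gamma(a_1,\dots,a_h)=\sum_{j\le h}C\eta^{h-j}a_j$, with $C>0$ and $\eta\in(0,1)$.
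\end{definition}

\begin{definition}[Relaxed total variation continuity; RTVC]
Let $\varepsilon'\ge0$. A policy $\pi$ is \emph{$\varepsilon'$-RTVC with modulus $\kappa$} if, for all $h,x,y$,
\[
\inf_\Gamma\ \Gamma\{(u,v):\|u-v\|>\varepsilon'\}\le\kappa(\|x-y\|),
\]
where $\Gamma$ ranges over couplings of $\pi_h(\cdot\mid x)$ and $\pi_h(\cdot\mid y)$. The case $\varepsilon'=0$ is called \emph{TVC}.
\end{definition}

A modulus $\kappa:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is understood to be nondecreasing. This convention is explicit in \citet{block} and is used in the proof of \citet{cao}.

\subsection{Upper Bound}
For an extended trajectory $\bar\tau$, define an action tolerance and a state tolerance by
\[
e_h=\|u_h-\tilde u_h\|+\varepsilon',\qquad g_h=\gamma(e_1,\dots,e_{h-1}).
\]
The accumulated error and its capped version are
\[
b(\bar\tau)=\one\{\max_h e_h>d\}+\sum_{h=1}^H\Big[\kappa(g_h)+\frac{L_r}{H}(g_h+e_h)\Big],
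\qquad c(\bar\tau)=\min\{1,b(\bar\tau)\}.
\]

\begin{theorem}\label{thm:main}
Let $P=\bar{\mathbb P}^{\pi^0,T,\tilde\pi^0}$ and $Q=\bar{\mathbb P}^{\pi^1,T,\tilde\pi^1}$ be any two extended laws, and put $\pi^2=\tilde\pi^1$. If $\mathbb P^{\pi^0,T}$ is $(\gamma,\delta)$-$d$-locally P-IISS and $\pi^2$ is $\varepsilon'$-RTVC with modulus $\kappa$, then
\[
|J(\pi^0)-J(\pi^2)|\le H^2\delta+2H\,\TV(P,Q)+2H\,\E_P[c].
\]
\end{theorem}

Theorem~1 of \citet{cao} states that $|J(\pi^0)-J(\pi^2)|\lesssim H^2\delta+H\,\TV(P,Q)+H\,\E_P[b]$. This follows because $c\le b$. Taking $P=P^*$ and $Q=Q^{\hat\pi}$ gives their two bounds for log-loss BC.

\begin{theorem}\label{thm:sto}
Let $q\#\pi^*\in\Pi$, let all policies in $\Pi$ be TVC with modulus $\kappa(a)=L_\pi a$, and let $\mathbb P^{\pi^*,T}$ be globally P-EIISS. Put $A=C/(1-\eta)$. For $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
|J(\pi^*)-J(\hat\pi)|\le 2H\sqrt{\frac{2\log(|\Pi|/\beta)}{n}}+2AL_\pi H^2\varepsilon_q+2(A+1)L_rH\varepsilon_q .
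\]
\end{theorem}

\begin{theorem}\label{thm:det}
Let $q$ be a binning quantizer, let $q\#\pi^*\in\Pi$ be deterministic, and let all policies in $\Pi$ be $k\varepsilon_q$-RTVC with modulus $\kappa$. Let $\mathbb P^{\pi^*,T}$ be globally P-IISS with $\gamma(a_1,\dots,a_h)=\gamma_0(\max_ja_j)$. Put $\bar\varepsilon=(k+1)\varepsilon_q$. For $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
|J(\pi^*)-J(\hat\pi)|\le 2H\,\frac{\log(|\Pi|/\beta)}{n}+2H^2\kappa(\gamma_0(\bar\varepsilon))+2L_rH\big(\gamma_0(\bar\varepsilon)+\bar\varepsilon\big).
\]
\end{theorem}

\paragraph{Proof Sketch.}
The complete proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:main}. We compare an extended trajectory $(x,u,\tilde u)$ with a deployed trajectory $(y,v)$. Say that step $h$ is a \emph{miss} if
\[
\sum_{j\le h}\kappa(g_j)\le1,\qquad \|x_h-y_h\|\le g_h,\qquad\text{and yet}\qquad\|\tilde u_h-v_h\|>\varepsilon'.
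\]
First, if there is no miss and no failure of stability, the two returns differ by at most $Hc$. This is a deterministic statement. Second, we run $\pi^2$ alongside a $Q$-trajectory. RTVC and a union bound show that a miss occurs with probability at most $\E_Q[c]$, where the cap comes from the first condition above. Third, we turn the finished $Q$-trajectory into a $P$-trajectory with the same noise, changing it only with probability $\TV(P,Q)$. Stability applies to the resulting pair.

\paragraph{Practical Takeaways.}
The cap makes the bound insensitive to the size of rare quantization errors. Suppose, for example, that a quantizer clips outliers, so that the binning inequality fails somewhere along an expert trajectory with probability $p$. Since $c\le1$ on those trajectories, Theorem~\ref{thm:det} remains valid with an additional term $2Hp$, however large the outliers are.

\subsection{A Discussion on the Original Proof}
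Appendix~C of \citet{cao} first decomposes total variation over the noise and selects a maximal coupling for each noise value. It glues the result to a stepwise coupling and analyzes the first mismatch in the joint filtration of all three trajectories. Each term records the earlier matches, two stability events, and the agreement of the $P$- and $Q$-trajectories so far. A second case analysis, which invokes stability again, then handles the rewards. In our proof the stepwise estimate involves two trajectories and a single event, the stability hypothesis is invoked once, and the expert's trajectory is sampled last.

Sampling it last also matters for correctness. The lemma opening their Appendix~C.2 asserts that some shared-noise coupling $\mu$ of $P$ and $\mathbb P^{\pi^2,T}$ satisfies
\begin{equation}\label{eq:old}
\mu\big(\exists h:\|\tilde u_h-v_h\|>\varepsilon'\big)\le\E_P\sum_{h=1}^H\kappa(g_h)+H\delta+P\big(\max_he_h>d\big)+\TV(P,Q).
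\end{equation}
Its proof applies the RTVC estimate conditionally on the past of all three trajectories. Under a maximal coupling, however, the past of one trajectory can reveal the future of the other.

\begin{proposition}\label{prop:example}
There is an instance of the hypotheses of Theorem~\ref{thm:main}, with $H=2$, in which the right side of \eqref{eq:old} is $3/4$ and the left side is $1$ under every coupling.
\end{proposition}

\section{Conclusion}
We have given a short proof of the regret bound of \citet{cao} for behavior cloning with quantized actions. Capping the accumulated error lets the change of measure wait until the trajectories are complete, so that smoothness and stability can be used separately. The argument keeps the original hypotheses, supplies explicit constants, and closes a gap in the original derivation.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Guarantee for Log-Loss}\label{app:stat}
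The following lemma is needed only for Theorems~\ref{thm:sto} and~\ref{thm:det}.

\begin{lemma}\label{lem:mle}
If $q\#\pi^*\in\Pi$, then $\TV(P^*,Q^{\hat\pi})\le\sqrt{2\log(|\Pi|/\beta)/n}$ with probability at least $1-\beta$. If $q\#\pi^*$ is also deterministic, the same holds with the bound $\log(|\Pi|/\beta)/n$.
\end{lemma}

\begin{proof}
In the definition of $Q^\pi$, replace each $\pi_h$ by counting measure on $\tilde{\mathcal U}$. This gives a finite measure that does not depend on $\pi$, and with respect to it $Q^\pi$ has density $\ell_\pi=\prod_h\pi_h(\tilde u_h\mid x_h)$.

Fix $\pi\in\Pi$, and put $t=\TV(P^*,Q^\pi)$ and $Z=\ell_\pi/\ell_{q\#\pi^*}$. Under $P^*$ we have $\E\min(Z,1)=1-t$ and $\E Z\le1$, hence $\E\max(Z,1)\le1+t$. The event $\hat\pi=\pi$ forces $\prod_iZ(\bar\tau^i)\ge1$ on the sample. By the Markov and Cauchy--Schwarz inequalities,
\[
\Pr(\hat\pi=\pi)\le\big(\E\sqrt Z\big)^n\le\big(\E\min(Z,1)\cdot\E\max(Z,1)\big)^{n/2}\le e^{-nt^2/2}.
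\]
If $q\#\pi^*$ is deterministic, then $Z=\ell_\pi\le1$ almost surely, so $\Pr(\hat\pi=\pi)\le(\E Z)^n=(1-t)^n\le e^{-nt}$. In each case, sum over the policies $\pi$ for which $t$ exceeds the claimed bound.
\end{proof}

\section{Proofs from Section~\ref{sec:regret}}
\subsection{Supporting Facts}
We use two standard facts about standard Borel spaces \citep[Corollary~3.6 and Theorem~4.2]{bogachev}. Their only role is to make the sampling below well defined.
\begin{itemize}
\item[(F1)] A probability measure on a product has a conditional law of one coordinate given the other. If the measure depends measurably on a parameter, the conditional law can be chosen jointly measurable.
\item[(F2)] Let two probability measures on $\mathbb R^{d_u}$ depend measurably on a parameter. For a bounded, nonnegative, lower semicontinuous cost, they have an optimal coupling that depends measurably on the parameter.
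\end{itemize}
The cost $\one\{\|u-v\|>\varepsilon'\}$ is lower semicontinuous. By (F2) and RTVC, there is thus a kernel $\Gamma_h(\cdot\mid x,y)$ coupling $\pi^2_h(\cdot\mid x)$ with $\pi^2_h(\cdot\mid y)$, under which the two actions are more than $\varepsilon'$ apart with probability at most $\kappa(\|x-y\|)$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Put $t=\TV(P,Q)$ and $s_h=\sum_{j\le h}\kappa(g_j)$, with $s_0=0$. For an extended trajectory $\bar\tau=(x,u,\tilde u)$ and a trajectory $\tau'=(y,v)$, define
\[
M_h=\big\{s_h\le1,\ \|x_h-y_h\|\le g_h,\ \|\tilde u_h-v_h\|>\varepsilon'\big\},\qquad
M=\bigcup_{h\le H}M_h,\qquad N=\bigcup_{h\le H}(\Phi_h\cap\Psi_h^c).
\]

\textbf{Step 1: Compare two paths.} We claim that every pair with $x_1=y_1$ satisfies
\begin{equation}\label{eq:path}
|R(\bar\tau)-R(\tau')|\le H\big(c(\bar\tau)+\one_M+\one_N\big).
\end{equation}
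Returns lie in $[0,H]$, so we may assume that $c<1$ and that neither $M$ nor $N$ occurs. Then $c=b$, and $e_h\le d$ and $s_h\le1$ for all $h$. We show by induction that
\[
\|x_h-y_h\|\le g_h\qquad\text{and}\qquad\|u_h-v_h\|\le e_h .
\]
The state bound is trivial for $h=1$. For $h>1$, the earlier action bounds give $\Phi_{h-1}$, hence $\Psi_{h-1}$, and the state bound follows from the monotonicity of $\gamma$. Since $M_h$ does not occur, we then have $\|\tilde u_h-v_h\|\le\varepsilon'$, and the triangle inequality gives the action bound. Therefore $|R(\bar\tau)-R(\tau')|\le L_r\sum_h(g_h+e_h)\le Hc$.

\textbf{Step 2: Run $\pi^2$ alongside $Q$.} Start from $x_1=y_1=f_0(\omega_0)$. At step $h$, draw $(\tilde u_h,v_h)\sim\Gamma_h(\cdot\mid x_h,y_h)$, and draw $u_h$ from its conditional law given $(x_h,\tilde u_h)$ under $Q$. With one fresh noise $\omega_h$, set $x_{h+1}=f_h(x_h,u_h,\omega_h)$ and $y_{h+1}=f_h(y_h,v_h,\omega_h)$. Given the joint past, each path takes its step with the correct law. We thus obtain $\bar\tau^1\sim Q$ and $\tau'\sim\mathbb P^{\pi^2,T}$ with the same noise.

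The quantities $s_h,g_h,x_h,y_h$ are known before $(\tilde u_h,v_h)$ is drawn. Hence, given the past, $M_h$ has probability at most $\kappa(g_h)\one\{s_h\le1\}$. The sum of these bounds over $h$ is the largest of $s_0,\dots,s_H$ that does not exceed $1$, so it is at most $c$. By a union bound,
\begin{equation}\label{eq:miss}
\Pr\big((\bar\tau^1,\tau')\in M\big)\le\E_Q[c]\le\E_P[c]+t,
\end{equation}
where the last inequality holds because $0\le c\le1$.

\textbf{Step 3: Replace $Q$ by $P$.} Let $m=P\wedge Q$. The noise has the same distribution under $P$ and $Q$, so the measures $P-m$ and $Q-m$ have the same noise marginal. With probability $\frac{dm}{dQ}(\bar\tau^1)$, set $\bar\tau^0=\bar\tau^1$. Otherwise, draw $\bar\tau^0$ from $P-m$ conditioned on having noise $\omega(\bar\tau^1)$. The kept samples contribute $m$ to the law of $\bar\tau^0$. The discarded ones are distributed according to $Q-m$, so their replacements contribute $P-m$. Thus $\bar\tau^0\sim P$, its noise is that of $\tau'$, and $\Pr(\bar\tau^0\ne\bar\tau^1)\le t$.

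For the pair $(\bar\tau^0,\tau')$, inequality \eqref{eq:miss} now gives $\Pr(M)\le\E_P[c]+2t$. Once the labels are dropped, this pair is a shared-noise coupling of $\mathbb P^{\pi^0,T}$ and $\mathbb P^{\pi^2,T}$, so P-IISS gives $\Pr(N)\le H\delta$. Taking expectations in \eqref{eq:path},
\[
|J(\pi^0)-J(\pi^2)|\le H\big(2\,\E_P[c]+2t+H\delta\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:sto} and~\ref{thm:det}}
\begin{proof}
For each realization of the data, apply Theorem~\ref{thm:main} with $P=P^*$, $Q=Q^{\hat\pi}$, $d=\infty$ and $\delta=0$. Then $\pi^0=\pi^*$ and $\pi^2=\hat\pi$. Lemma~\ref{lem:mle} bounds $\TV(P,Q)$, so it remains to bound $\E_P[c]\le\E_P[b]$.

In Theorem~\ref{thm:sto} we have $\varepsilon'=0$. Summing the geometric series gives $\sum_hg_h\le A\sum_he_h$, and \eqref{eq:quant} gives $\E_P\sum_he_h\le H\varepsilon_q$. Hence $\E_P[b]\le AL_\pi H\varepsilon_q+(A+1)L_r\varepsilon_q$.

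In Theorem~\ref{thm:det} we have $\varepsilon'=k\varepsilon_q$, so $e_h\le\bar\varepsilon$ and $g_h\le\gamma_0(\bar\varepsilon)$ almost surely under $P$. Hence $\E_P[b]\le H\kappa(\gamma_0(\bar\varepsilon))+L_r(\gamma_0(\bar\varepsilon)+\bar\varepsilon)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
Take $\mathcal X=\mathcal U=[0,1]$, zero rewards, $x_1=0$ and $x_{h+1}=u_h$. Every trajectory law is globally P-IISS with $\gamma(a_1,\dots,a_h)=\sum_ja_j$. Let $\pi^0$ and $\pi^1$ always play $0$, and let the labels have the Bernoulli laws
\[
\tilde\pi^0_1=\Ber(\tfrac12),\qquad\tilde\pi^0_2=\Ber(0),\qquad
\tilde\pi^1_1=\Ber(1),\qquad\tilde\pi^1_2(\cdot\mid x)=\Ber\big(\tfrac{1+x}{2}\big).
\]
Then $\pi^2=\tilde\pi^1$ is TVC with $\kappa(a)=a/2$.

Under both $P$ and $Q$, all states and executed actions are $0$. The label pair is uniform on $\{(0,0),(1,0)\}$ under $P$ and uniform on $\{(1,0),(1,1)\}$ under $Q$, so $\TV(P,Q)=1/2$. Also $g_1=0$ and $g_2=\tilde u_1$, so $\E_P\sum_h\kappa(g_h)=1/4$. The right side of \eqref{eq:old} is therefore $3/4$.

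The deployed policy plays $v_1=1$, reaches $y_2=1$, and plays $v_2=1$. Since $\tilde u_2=0$ under $P$, the left side of \eqref{eq:old} is $1$ for every coupling.
\end{proof}

\end{document}
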